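# Implicit Regularization Without Random Designs: Gradient Descent Recovers Most Low-Rank Matrices from Any Expanding Measurement Operator

Claude

*Autonomous unpublished manuscript*

## Abstract

Unregularized gradient descent solves matrix completion, blind deconvolution and phase retrieval because its iterates stay incoherent with the measurements. The known proofs use independent random samples and are rebuilt for each model. Ma, Wang, Chi and Chen asked whether structured designs can be handled, and whether a few structural properties could support a single theory.

We give such a theory for signals with uniformly random singular vectors. The design is an arbitrary deterministic linear operator obeying three spectral conditions, all checkable in polynomial time. We prove that spectrally initialized gradient descent with a constant step size converges linearly to the truth, and that its iterates are as small as a Gaussian matrix in any seminorm fixed in advance. For an $n\times n$ matrix of rank $r$ and condition number $\kappa$, the conditions can be met with $nr\,\mathrm{poly}(\kappa,\log n)$ measurements. Over the complex field, they follow from near-isometry on a typical tangent space. In rank one, including phase retrieval, a small random initialization suffices.

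The results cover matrix completion on every sufficiently good expander, blind deconvolution with two deterministic subspaces, and phase retrieval from deterministic chirp masks. The proof replaces leave-one-out perturbation by differentiation of the trajectory with respect to the signal.

## 1 Introduction

### 1.1 Bilinear systems and gradient descent

Many estimation problems ask for a rank-$r$ matrix $M^\star\in\mathbb F^{n\times n}$, with $\mathbb F\in\{\mathbb R,\mathbb C\}$, given
$$y=\mathcal A(M^\star),\qquad \mathcal A(Z)=(\operatorname{tr}A_j^*Z)_{1\le j\le m}.$$
In matrix completion each $A_j$ selects an entry. In blind deconvolution $A_j=b_ja_j^*$. In phase retrieval $A_j$ is proportional to $a_ja_j^*$ and $M^\star=x^\star x^{\star*}$. The simplest scalable method is gradient descent on
$$f(X,Y)=\tfrac12|\mathcal A(XY^*)-y|^2,\qquad X,Y\in\mathbb F^{n\times r},\tag{1}$$
or on its symmetric analogue.

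In these examples the Hessian of $f$ is badly conditioned at points aligned with a few measurements, even close to the truth. Ma, Wang, Chi and Chen [1] proved that gradient descent avoids such points without any penalty or projection. They called this *implicit regularization*.

### 1.2 Are random designs necessary?

The argument in [1] deletes a sample, or a row of samples, and uses the independence of the resulting trajectory from the deleted data. Its discussion section raises two problems. One is to treat general sampling patterns and structured Fourier designs. The other is to isolate structural properties that yield near-optimal guarantees through one analysis.

With a fixed design, some restriction on the signal beyond incoherence is unavoidable. Suppose at most half of the first row of a matrix is observed. A flat vector $v$ supported on the unobserved columns is incoherent, yet the first row of $uv^*$ cannot be recovered. We therefore ask which fixed designs allow gradient descent to recover *most* signals.

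### 1.3 This paper

We use the random orthogonal model of Candès and Recht [2], in which the singular values are arbitrary and the singular vectors are uniformly random. Our main finding is that implicit regularization then requires no randomness in the design.

- **General operators (informal).** If the map $Z\mapsto\sum_jA_jZA_j^*$ is balanced and has a large spectral gap, and two norm bounds hold, then gradient descent reaches relative accuracy $\epsilon$ in $O(\kappa\log\frac1\epsilon)$ iterations.
- **Local isometry suffices (informal).** Over $\mathbb C$, these hypotheses hold whenever $\mathcal A$ is nearly isometric on the tangent space at a typical rank-$r$ matrix.
- **Random initialization (informal).** In rank one, including phase retrieval, $O(\log n+\log\frac1\epsilon)$ iterations suffice from a small random start.

| Problem | Design in [1] (fixed signal) | Design here (random signal) | Sample size here, $\kappa=O(1)$ |
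|---|---|---|---|
| General sensing | not covered | any expanding operator | as low as $nr\,\mathrm{polylog}\,n$ |
| Matrix completion | independent entries | any good regular expander | $nr\,\mathrm{polylog}\,n$ |
| Blind deconvolution | Fourier and Gaussian | Fourier and chirp | $n\,\mathrm{polylog}\,n$ |
| Phase retrieval | Gaussian | chirp masks | $n\,\mathrm{polylog}\,n$ |

### 1.4 Notations

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the spectral norm. Matrix spaces carry the real inner product $\langle A,B\rangle=\operatorname{Re}\operatorname{tr}A^*B$. Gradients and derivatives $D$ refer to this structure. For a linear map $\mathcal T$ on matrices, $\|\mathcal T\|$ is the norm induced by $|\cdot|$, and $\|\mathcal T\|_{\rm sp}$ is the norm induced by $\|\cdot\|$. We put $\|Z\|_{L^q}=(\mathbb E\|Z\|^q)^{1/q}$.

A *normalized Gaussian* has independent centered Gaussian entries, circular if $\mathbb F=\mathbb C$, with $\mathbb E|G_{ij}|^2=1/n$. The letters $c,C$ denote positive absolute constants that may change. Throughout, $n\ge2$.

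## 2 Implicit regularization without independence: a case study

This section is only motivation. Consider completing $uv^\top$ from the edges of a fixed $d$-regular bipartite graph. At a point $(x,y)$, the Hessian has diagonal entries $\frac nd\sum_{j\sim i}y_j^2$. Fast convergence requires all of them to be close to 1.

Generate $(u,v)$ from a normalized Gaussian $G$, and view the iterate as a function of $G$. If that function is Lipschitz, each diagonal entry lies within about $d^{-1/2}$ of its mean. In turn, the Lipschitz constant of the next iterate is controlled by the Hessian. This suggests an induction.

The difficulty lies in the means. If the deviation $\Delta$ from the truth has Lipschitz constant $\ell$, it can shift the means by order $\ell$. The shift feeds back into the next Lipschitz constant with a gain of order one. Over $\log n$ iterations, a direct estimate loses a power of $n$.

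To first order, however, the shift depends only on the deterministic matrix $\mathbb E\,D\Delta$. This matrix evolves by averaging over neighbors in the graph, so it obeys a maximum principle. Tracking it separately closes the induction. For a general design, a completely positive map takes the place of averaging over neighbors.

## 3 Main results

### 3.1 General measurement operators

Associate with $\mathcal A$ the maps
$$\Psi(Z)=\frac1n\sum_jA_jZA_j^*,\qquad \Psi^*(Z)=\frac1n\sum_jA_j^*ZA_j,\qquad \Psi_0(Z)=\Psi(Z)-\frac{\operatorname{tr}Z}nI .$$

**Definition 1.** The operator $\mathcal A$ is *$(r,\delta)$-expanding* if:

- **(A1)** $\|\Psi(I)-I\|\le\delta$ and $\|\Psi^*(I)-I\|\le\delta$;
- **(A2)** $r\|\mathcal A\|^2\le\delta^2n$;
- **(A3)** $\|\Psi_0\|\le\delta$ and $\|\frac1n\sum_jA_j\otimes A_j^*\|\le\delta$.

Condition (A1) gives $\sum_j|A_j|^2\approx n^2$. For orthogonal measurements of equal norm, (A2) therefore says $m\gtrsim nr/\delta^2$. The rank appears nowhere else.

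Let $M^\star=U\Sigma V^*$. Here $U,V$ are independent and uniform among $n\times r$ matrices over $\mathbb F$ with orthonormal columns, and $\Sigma$ is a fixed diagonal matrix, scaled so that $1=\sigma_1\ge\dots\ge\sigma_r=1/\kappa$. Stack the factors as $W=[X;Y]$ and $S=[U;V]\Sigma^{1/2}$.

> **Algorithm 1 (vanilla gradient descent).**
>
> *Spectral initialization:* let $\hat U\hat\Sigma\hat V^*$ be the top-$r$ singular value decomposition of $\mathcal A^*y$, and set $W^0=[\hat U;\hat V]\hat\Sigma^{1/2}$.
>
> *Gradient updates:* $W^{t+1}=W^t-\eta\nabla f(W^t)$.

**Theorem 1.** *There is an absolute constant $\eta_0>0$ such that, for each $\eta\in(0,\eta_0]$, the following holds with $C_\star=C_\star(\eta)$. Put $L=C_\star\kappa\log n$, and let $\mathcal A$ be any $(r,L^{-11})$-expanding operator. Fix a seminorm $\nu$ on $\mathbb F^{2n\times r}$. With probability $1-O(n^{-10})$, there is a unitary $Q$ such that Algorithm 1 satisfies, for all $t\ge0$,*
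$$|X^tY^{t*}-M^\star|\le(1-c\eta/\kappa)^t|M^\star|,\tag{2}$$
$$\nu(W^tQ-S)\le L^{-1}\,\mathbb E\,\nu(G),\tag{3}$$
*where $G$ is a normalized Gaussian.*

*Suppose instead that $y=\mathcal A(M^\star)+\xi$, where $\xi$ is independent noise with i.i.d. centered Gaussian entries over $\mathbb F$ of variance $\varsigma^2\le L^{-22}/n$. With probability $1-O(n^{-10})$, for $t\le T_1:=\lceil C\kappa\eta^{-1}\log n\rceil$,*
$$|X^tY^{t*}-M^\star|\le(1-c\eta/\kappa)^t|M^\star|+C\kappa\varsigma\sqrt{nr\log n}.\tag{4}$$
*The first term is at most $n^{-10}$ at time $T_1$.*

- **Implicit regularization in every seminorm.** Choosing the largest row norm in (3) gives the incoherence used in matrix completion. Choosing the largest correlation with a family of design vectors gives the notion used in blind deconvolution.
- **Near-optimal sample complexity.** For orthogonal measurements of equal norm, (A2) asks for $m\gtrsim nrL^{22}$, which is linear in the number of degrees of freedom. We have not optimized the exponent.
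- **Certifiable hypotheses.** Each quantity in Definition 1 is the norm of an explicit matrix of polynomial size.
- **Fixed signals.** Suppose a random design is expanding with high probability and its law is invariant under left and right rotations. Then (2) holds with high probability for every fixed $M^\star$.

The hypotheses are close to the usual notion of local well-posedness. Let $\mathcal P_{\mathsf T}$ project onto the tangent space $\mathsf T=\{hV^*+Uk^*\}$.

**Proposition 1.** *Let $\mathbb F=\mathbb C$. If*
$$\mathbb E\|\mathcal P_{\mathsf T}(\mathcal A^*\mathcal A-\mathrm{Id})\mathcal P_{\mathsf T}\|^2\le\varepsilon^2\le1,$$
*then $\mathcal A$ is $(r,C\sqrt{\varepsilon+r/n})$-expanding.*

*Proof.* See Appendix A.1. ∎

Thus, when $\varepsilon+r/n\le cL^{-22}$, near-isometry at a typical ground truth already implies all conclusions of Theorem 1. Nothing has to be assumed about a neighborhood of the truth.

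### 3.2 Random initialization and phase retrieval

In phase retrieval, $x^\star$ is uniform on the unit sphere of $\mathbb C^n$, and
$$f(x)=\frac1{4m}\sum_j\big(|a_j^*x|^2-|a_j^*x^\star|^2\big)^2.$$
Set $A_j=a_ja_j^*/\sqrt m$. We call the frame $\{a_j\}$ *$\delta$-expanding* if it satisfies (A1), (A3) and

- **(A2′)** $\max\{\|\Psi_0\|,1/n\}\le\delta^2$.

Its *mixing constant* is $\Gamma=\sup_{k\ge0}3^k\|\Psi_0^k\|_{\rm sp}$. For the bilinear loss (1), we set $\Gamma=1$.

**Theorem 2.** *Fix $\eta\in(0,\eta_0]$ and $C_0\ge300$. Put $L=C_\star\Gamma\log n$, where $C_\star=C_\star(\eta,C_0)$ is large enough. Consider either*

*(a) the loss (1) with $r=1$ and a $(1,L^{-11})$-expanding operator, or*

*(b) phase retrieval with an $L^{-11}$-expanding frame.*

*Run gradient descent with step size $\eta$ from $n^{-C_0}\zeta$, where $\zeta$ is an independent normalized Gaussian. There is $T_0=O(C_0\eta^{-1}\log n)$ such that, with probability $1-O(n^{-10})$, the error*
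$$|X^tY^{t*}-M^\star|,\qquad\text{respectively}\qquad|x^tx^{t*}-x^\star x^{\star*}|,$$
*is at most $(1-c\eta)^{t-T_0}$ for all $t\ge T_0$.*

### 3.3 Three deterministic designs

For an odd prime $n$ and $d\le n$, define $m=nd$ chirps by
$$a_{l,k}(s)=e^{2\pi i(ls^2+ks)/n},\qquad 0\le l<d,\quad k,s\in\mathbb Z_n.\tag{5}$$

**Corollary 1.** *Let $C'$ be a sufficiently large constant depending on $\eta$ and $C_0$, and let $n$ be sufficiently large.*

1. ***Matrix completion.*** *Observe the entries on a simple $d$-regular bipartite graph whose biadjacency matrix has second singular value $\lambda d$, with $A_{ij}=\sqrt{n/d}\,e_ie_j^*$. Theorem 1 applies if $d\ge rL^{22}$ and $\lambda\le L^{-11}$.*
2. ***Blind deconvolution.*** *Let $y_j=b_j^*uv^*a_j$. Here $b_j^*$ are the rows of the first $n$ columns of the unitary $m\times m$ Fourier matrix, and $a_j$ lists (5) in any order. Theorems 1 and 2(a) apply if $d\ge C'\log^{22}n$.*
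3. ***Phase retrieval.*** *Theorem 2(b) applies to the frame (5) if $d\ge C'\log^{22}n$.*

*Proof.* See Appendix D. ∎

Part 2 is the model of [1] with explicit vectors in place of its Gaussian ones. The data in part 3 are Fourier intensities behind $d$ quadratic phase masks, a discrete model of defocusing. All coordinate vectors produce the same data there, so recovery of every signal is impossible.

## 4 Related work

*Random designs.* The leave-one-out analysis of [1] needs $nr^3\,\mathrm{polylog}\,n$ samples for matrix completion. It was sharpened to quadratic dependence on the rank in [3] and extended to randomly initialized Gaussian phase retrieval in [4]. Linear dependence on the rank was obtained by Stöger and Zhu [5] for Gaussian sensing, and by Cai, Lu and You [6] for Riemannian methods with randomly sampled entries. Blind deconvolution with one random subspace is treated in [7, 8]. For random diffraction masks, see the recent convex and landscape results [9, 10]. These papers treat fixed signals and have much smaller logarithmic factors than ours.

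*General frameworks.* Gross [11] analyzed convex recovery from randomly chosen coefficients in any basis. Cui and Xu [12] give a general analysis of unregularized gradient descent, assuming regularity throughout a neighborhood of the truth and an accurate initialization. McRae [13] gives deterministic landscape criteria beyond restricted isometry. Here both the initialization and the regularity along the trajectory are derived from spectral data of the design.

*Deterministic designs.* Bhojanapalli and Jain [14] and Burnwal and Vidyasagar [15] study nuclear norm minimization on expanders. They require degrees of order $r^2$ and $r^3$, respectively, under strengthened incoherence. The insufficiency of ordinary incoherence is noted in [14]. Xu, Li and Lin [16] analyze projected gradient methods. We know of no earlier guarantee of fast convergence for unregularized gradient descent on the designs of Corollary 1.

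*Borrowed ideas.* Trading a random design for a random signal is familiar in sparse recovery [17], and related universality results appear in [18]. The first condition in (A3) is quantum expansion [19]. The region of incoherence and contraction comes from [1]. The view of small initialization as a power method comes from [20]. Our probabilistic tools are the Maurey–Pisier interpolation [21] and the iterated noncommutative Khintchine inequality [22].

## 5 A general recipe for trajectory analysis

### 5.1 General model

We treat both losses in one notation. In the **bilinear case**, put $\mathbb W=\mathbb F^{2n\times r}$ and $\chi=0$. For a $2n\times2n$ block matrix $Z$, put
$$\mathcal H(Z)=\begin{pmatrix}0&\mathcal A^*\mathcal A(Z_{12})\\(\mathcal A^*\mathcal A(Z_{21}^*))^*&0\end{pmatrix},\qquad \mathcal I(Z)=\begin{pmatrix}0&Z_{12}\\Z_{21}&0\end{pmatrix},$$
and $\Phi(Z)=\operatorname{diag}(\Psi_0(Z_{22}),\Psi_0^*(Z_{11}))$.

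In **phase retrieval**, put $\mathbb W=\mathbb C^n$, $S=x^\star$, $r=\kappa=\Sigma=\chi=1$, and
$$\mathcal H=\mathcal A^*\mathcal A=n\Psi,\qquad\mathcal I(Z)=Z+(\operatorname{tr}Z)I,\qquad\Phi=\Psi_0.$$

In both cases, with $Z=WW^*-SS^*$, we have $\nabla f(W)=\mathcal H(Z)W$. The ideal loss $F(W)=\frac14\langle Z,\mathcal IZ\rangle$ has gradient $\mathcal I(Z)W$. In the bilinear case $F=\frac12|XY^*-M^\star|^2$.

The design error $\mathcal E=\mathcal H-\mathcal I$ enters through three real-bilinear maps, whose values are operators on $\mathbb W$:
$$B_1(x,w)h=\mathcal E(hx^*)w,\qquad B_2(x,w)h=\mathcal E(xh^*)w,\qquad B_3(x,w)h=\mathcal E(xw^*)h.$$
We assume from now on that the design is expanding with parameter $\delta\le1/2$. Then
$$\|\mathcal H\|,\|\mathcal E\|\le4n,\qquad r/n\le2\delta^2,\qquad\|\Psi\|_{\rm sp},\|\Psi^*\|_{\rm sp}\le1+\delta,\qquad\|\Phi\|_{\rm sp}\le3.\tag{6}$$
In the bilinear case, the second bound uses $\|\mathcal A\|^2\ge n^{-2}\sum_j|A_j|^2\ge1-\delta$. The third holds because a completely positive map attains its spectral operator norm at $I$.

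### 5.2 Outline of the recipe

> **Step 1.** Identify a region of incoherence and contraction, defined by smallness of the $B_i$, and bound the $B_i$ at independent Gaussian points.
>
> **Step 2.** Construct an auxiliary trajectory that starts at the truth and is a symmetric Lipschitz function of a Gaussian matrix.
>
> **Step 3.** Control its size, its derivative and its mean derivative by induction.
>
> **Step 4.** Show that the actual iterates join this trajectory.

## 6 Analysis

### 6.1 Step 1: characterizing local geometry

**Lemma 1.** *For independent normalized Gaussians $G,G'\in\mathbb W$ and $q\ge3\log n$, we have $\|B_i(G,G')\|_{L^q}\le Cq\delta$ for $i=1,2,3$.*

*Proof.* See Appendix A.1. ∎

Let $\mathrm{RIC}(\varrho)$ be the set of $W$ such that $\|W-S\|\le\varrho$ and $\|B_i(x,w)\|\le\varrho$ for all $i$ and all $x,w\in\{S,W\}$.

**Lemma 2.** *If $W\in\mathrm{RIC}(c/\kappa)$ and $\eta\le\eta_0$, then*
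$$F(W-\eta\nabla f(W))\le(1-c\eta/\kappa)F(W),\qquad|\nabla f(W)|\le C\sqrt{F(W)}.$$

*Proof.* See Appendix A.2. ∎

### 6.2 Step 2: introducing the auxiliary sequence

Let $G\in\mathbb W$ be a normalized Gaussian. Realize $U,V$, or $x^\star$, as the polar factors of its $n\times r$ blocks. Let $\pi$ be the Euclidean projection onto the spectral unit ball. It truncates singular values at 1 and is 1-Lipschitz.

Define $G^\circ$ by applying $Z\mapsto\pi(2Z)$ to each block of $G$. Let $\Omega_0$ be the open event that all singular values of the blocks exceed $1/2$. For small $r/n$ it has probability at least $1-2e^{-cn}$. On $\Omega_0$ we have $S=G^\circ\Sigma^{1/2}$. We use this formula as the definition of $S$ everywhere, so that $S$ is a 2-Lipschitz function of $G$.

Given deterministic $\beta_t\in[0,1]$ and $\eta_t\in(0,\eta_0]$, define
$$P_t(W)=\mathcal H(\beta_tWW^*-SS^*)W+(1-\beta_t)W\Lambda,$$
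$$\widetilde W_t=S+\Delta_t,\qquad\Delta_0=0,\qquad\Delta_{t+1}=\pi\big(\Delta_t-\eta_tP_t(\widetilde W_t)\big).\tag{7}$$
We allow two choices of $\Lambda$:

- **Type I:** the bilinear case, with $\Lambda=\frac12W^*W$.
- **Type II:** either case with $r=1$, and $\Lambda=1+\chi$.

When $\beta_t=1$ we have $P_t=\nabla f$. Other values will reproduce the initialization.

Write $P_t=\bar P_t+N_t$, where $N_t(W)=\mathcal E(\beta_tWW^*-SS^*)W$. Let $\Pi$ be left multiplication by $\operatorname{diag}(UU^*,VV^*)$, or by $x^\star x^{\star*}$. Then $\mathbb E\Pi=\frac rn\mathrm{Id}$.

**Lemma 3.** *On $\Omega_0$ we have $\bar P_t(S)=0$, and $H_t=\partial_W\bar P_t(S)$ has the following properties.*

*(a) It is self-adjoint and $0\preceq\eta_tH_t\preceq\mathrm{Id}$.*

*(b) $(\mathrm{Id}-\Pi)(H_th-h\Sigma)=0$ for every $h$.*

*(c) Every product of factors $\mathrm{Id}-\eta_tH_t$ has $\|\cdot\|_{\rm sp}\le C\kappa$.*

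*Proof.* See Appendix A.3. ∎

The next lemma transfers estimates from independent Gaussians to Lipschitz functions of a single Gaussian.

**Lemma 4.** *Let $R\ge2$ and $2\le q\le R$. Let $g,g'$ be independent normalized Gaussians in a space of dimension at most $R$, and assume $\dim\mathbb W\le R$.*

*(a) Let $\phi$ be a Lipschitz map into a finite-dimensional space with a seminorm $\nu$, and assume $\nu(D\phi\,h)\le R'|h|$. Suppose $\mathbb E_{g'}\nu(D\phi(g)g')^q\le a^q$ outside an event of probability $p$. Then*
$$\mathbb P\{\nu(\phi-\mathbb E\phi)>6a\}\le e^{-q}+R'Rp/a.$$

*(b) Let $x(g),w(g)\in\mathbb W$ be centered, $R$-Lipschitz and bounded by $R$, with $\|Dx\|,\|Dw\|\le3$ outside an event of probability $p$. Let $B$ be bilinear, with $\|B(h,k)\|\le R|h||k|$ and $\|B(G,G')\|_{L^q}\le\varepsilon$, where $\varepsilon\ge1/R$. Then*
$$\mathbb P\{\|B(x,w)-\mathbb EB(x,w)\|>C\varepsilon\}\le R^C(p+e^{-q}).$$

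*Proof.* See Appendix B.1. ∎

To compute the means, we use symmetry. Call $x(G)\in\mathbb W$ *equivariant* if it commutes with right multiplication by diagonal unitaries over $\mathbb F$ and, in the bilinear case, with left multiplication by $I_\pm=\operatorname{diag}(I,-I)$. The maps $G,G^\circ,S$ are equivariant. By induction in (7), so is $\Delta_t$.

Writing $x_a$ for the $a$th column, put
$$K_a(x,w)=n\,\mathbb E\,x_aw_a^*,\qquad v(x)^2=\sup_{h\ne0}\frac{\mathbb E\langle h,x\rangle^2}{\mathbb E\langle h,G\rangle^2}.$$
Let $\bigoplus_aZ_a$ be the operator that multiplies column $a$ by $Z_a$.

**Lemma 5.** *Equivariant Lipschitz maps $x,w$ are centered and satisfy*
$$\|K_a(x,w)\|\le v(x)v(w),\qquad v(x)^2\le\mathbb E\|Dx\|^2,\qquad\mathbb E\,Dx=\bigoplus_aK_a(x,G),$$
$$\mathbb EB_1(x,w)=\bigoplus_a(\Phi-\tfrac\chi n\mathrm{Id})K_a(w,x),\qquad\mathbb EB_2(x,w)=0,\qquad\mathbb EB_3(x,w)=\chi(\Phi-\tfrac1n\mathrm{Id})K_1(x,w).$$
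*Moreover $v(G^\circ-G)\le2\delta$ and $\|\mathbb EB_i(S,S)\|\le C\delta$.*

*Proof.* See Appendix B.2. ∎

### 6.3 Step 3: establishing incoherence by induction

**Proposition 2.** *Let $T\ge1$ and $L\ge C_1\max\{T,\kappa,\Gamma,\log n\}$, where $C_1$ is a large absolute constant. Let $\delta=L^{-11}$ and $q=L^3$. With probability at least $1-e^{-q/2}$, the event $\Omega_0$ holds, $\|B_i(S,S)\|\le CL^{-8}$ for all $i$, and for all $t\le T$,*
$$\|\Delta_t\|\le L^{-6},\qquad\|D\Delta_t\|\le L^{-3},\qquad\widetilde W_t\in\mathrm{RIC}(CL^{-3}).$$
*In particular, the projection in (7) is inactive.*

*Proof.* By (6), $n\ge L^{22}/2$. On $\|S\|,\|W\|\le3$, the map $P_t$ is $Cn^2$-Lipschitz in $(S,W)$. Hence $\Delta_t$ and $\widetilde W_t$ are globally $R$-Lipschitz and bounded by $R$ for $t\le T+1$, where $R=n^{7T}$.

Put
$$J_t=D\Delta_t,\qquad\Theta_t=\mathbb EJ_t=\bigoplus_a\Theta_{t,a}.$$
We construct decreasing events $\Omega_t$, with $p_t=\mathbb P(\Omega_t^c)$, such that
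$$\|\Delta_t\|\le L^{-6}\ \text{ and }\ \|J_t\|\le L^{-3}\ \text{ on }\Omega_t,\qquad\|\Theta_t\|\le L^{-4}.\tag{8}$$
They will satisfy $p_0\le e^{-q}$ and $p_{t+1}\le R^C(p_t+e^{-q})$. Since $T^2\log n\le q/C_1^3$, this gives $p_t\le e^{-q/2}$ throughout. The exceptional events therefore contribute at most $R^Ce^{-q/2}\le\delta$ to each expectation below.

The case $t=0$ is trivial. Assume (8) up to time $t\le T$.

**Step 3(a): from the derivative to incoherence.** By Lemmas 1 and 4(b), there is an event $\Omega_{t+1}\subset\Omega_t$ of the required probability on which
$$\|B_i(x,w)-\mathbb EB_i(x,w)\|\le Cq\delta=CL^{-8},\qquad x,w\in\{S,\widetilde W_t\}.\tag{9}$$
Lemma 5 gives $v(S)\le2$ and $v(\Delta_t)\le2L^{-3}$. Expanding $\widetilde W_t=S+\Delta_t$ shows that the means in (9) are $O(L^{-3})$. Thus $\widetilde W_t\in\mathrm{RIC}(CL^{-3})$ and $\|B_i(S,S)\|\le CL^{-8}$.

By bilinearity, the derivative
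$$\mathcal Q(W):=\partial_WN_t(W)=\beta_t\sum_iB_i(W,W)-B_3(S,S)\tag{10}$$
has norm $O(L^{-3})$ on the segment from $S$ to $\widetilde W_t$.

**Step 3(b): the size of the deviation.** We claim that $\|N_t(\widetilde W_t)\|\le CL^{-8}$ on $\Omega_{t+1}$. In the bilinear case this follows from (9), since $\mathbb EB_3=0$ and $B_3$ acts by left multiplication. In phase retrieval, (10) gives
$$|N_t(\widetilde W_t)|\le|N_t(S)|+CL^{-3}|\Delta_t|\le CL^{-8}.$$

Each block of $\bar P_t$ is a sum of products of at most three blocks of $S,W$ or their adjoints. Hence $\bar P_t(\widetilde W_t)=H_t\Delta_t+O(\|\Delta_t\|^2)$ in spectral norm. The argument of $\pi$ in (7) is therefore
$$(\mathrm{Id}-\eta_tH_t)\Delta_t+O(L^{-8}).$$
The same holds at all earlier times. Unrolling with Lemma 3(c) bounds its spectral norm by $C\kappa TL^{-8}\le L^{-6}$. So $\pi$ is the identity near this point, and $\|\Delta_{t+1}\|\le L^{-6}$.

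**Step 3(c): the derivative.** The identity $\bar P_t(S)=0$ holds on the open set $\Omega_0$, so its total derivative in $G$ vanishes there. Replacing $W=S$ by $\widetilde W_t$ changes the partial derivatives of $\bar P_t$ by $O(\|\Delta_t\|)$. Thus, on $\Omega_{t+1}$,
$$D[\bar P_t(\widetilde W_t)]=H_tJ_t+O(L^{-6}).$$
For the other term, the product rule gives
$$D[N_t(\widetilde W_t)]=\mathcal Q(\widetilde W_t)J_t+\mathcal Q'\,DS,\qquad\mathcal Q'=\mathcal Q(\widetilde W_t)-(B_1+B_2)(S,\widetilde W_t).$$
The first summand is $O(L^{-6})$. The second is the feedback described in Section 2, and we compute it to first order.

By Lemma 5,
$$K_a(\Delta_t,S)=\sqrt{\sigma_a}\,\Theta_{t,a}+O(\delta),\qquad K_a(\Delta_t,\Delta_t)=O(L^{-6}).$$
Inserting these in the formulas for the means, and using (9), gives
$$\mathcal Q'=\bigoplus_a\sqrt{\sigma_a}\,\Phi(\mathcal L_t\Theta_{t,a})+O(L^{-6}),\qquad\mathcal L_tZ:=\beta_t(1+\chi)(Z+Z^*)-Z.$$
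Consequently, on $\Omega_{t+1}$,
$$J_{t+1}=(\mathrm{Id}-\eta_tH_t)J_t-\eta_t\Big[\bigoplus_a\sqrt{\sigma_a}\,\Phi(\mathcal L_t\Theta_{t,a})\Big]DS+O(L^{-6}).\tag{11}$$
Lemma 3(a) and (8) yield $\|J_{t+1}\|\le\|J_t\|+CL^{-4}$. Summing over time gives $\|J_{t+1}\|\le CTL^{-4}\le L^{-3}$.

**Step 3(d): a maximum principle for the mean derivative.** By Lemma 3(b),
$$H_tJ_t=\Big(\bigoplus_a\sigma_aI\Big)J_t+\Pi\mathcal R,\qquad\|\mathcal R\|\le C,$$
on $\Omega_{t+1}$. Set $\mathcal R=0$ elsewhere. For unit $h,k$,
$$|\mathbb E\langle h,\Pi\mathcal Rk\rangle|\le C(\mathbb E|\Pi h|^2)^{1/2}=C\sqrt{r/n}\le C\delta.$$
Lemma 5 also gives $\mathbb E\,DS=\bigoplus_a\sqrt{\sigma_a}I+O(\delta)$. The bracket in (11) is deterministic, so taking expectations gives
$$\Theta_{t+1,a}=(1-\eta_t\sigma_a)\Theta_{t,a}-\eta_t\sigma_a\Phi(\mathcal L_t\Theta_{t,a})+O(L^{-6}).\tag{12}$$

In the bilinear case, $\mathcal L_tZ=\beta_tZ^*-(1-\beta_t)Z$ does not increase the spectral norm. The diagonal blocks of $\Theta_{t,a}=n\mathbb E\Delta_{t,a}G_a^*$ have normalized traces of modulus at most $\mathbb E|\Delta_{t,a}||G_a|\le CL^{-6}$. By (6),
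$$\|\Phi(\mathcal L_t\Theta_{t,a})\|\le(1+\delta)\|\Theta_{t,a}\|+CL^{-6}.$$
Thus (12) gives $\|\Theta_{t+1,a}\|\le\|\Theta_{t,a}\|+CL^{-6}$.

In phase retrieval, use the norm $\|Z\|_\circ=\sup_k3^k\|\Psi_0^kZ\|$, which lies between $\|Z\|$ and $\Gamma\|Z\|$. The map $\mathcal L_t$ commutes with $\Psi_0$ and has $\|\mathcal L_t\|_{\rm sp}\le3$. Hence $\|\Psi_0\mathcal L_tZ\|_\circ\le\|Z\|_\circ$, and (12) gives $\|\Theta_{t+1}\|_\circ\le\|\Theta_t\|_\circ+C\Gamma L^{-6}$.

In both cases, summing gives $\|\Theta_{t+1}\|\le C\Gamma TL^{-6}\le L^{-4}$. This closes the induction. The required event is $\Omega_{T+1}$. ∎

### 6.4 Step 4: joining the actual iterates

We record two consequences that hold on the event of Proposition 2.

**Stability.** Since $\|B_i(x,w)\|\le4n|x||w|$, every $W$ with $|W-\widetilde W_t|\le n^{-5}$ lies in $\mathrm{RIC}(CL^{-3})$. By (10) and Lemma 3(a), the map $W\mapsto W-\eta_tP_t(W)$ is $(1+CL^{-3})$-Lipschitz on that ball. Also $(1+CL^{-3})^T\le2$. So any orbit of these maps that comes within $n^{-10}$ of $\widetilde W_t$ stays within $2n^{-10}$ until time $T$.

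**Continuation.** Take $T_1=\lceil C\kappa\eta^{-1}\log n\rceil$ with $C$ large. Suppose that $T_1+1$ consecutive gradient iterates each lie within $3n^{-10}$ of some $\widetilde W_t$, $t\le T$. Lemma 2 applies to them and brings $F$ below $n^{-50}$. As long as Lemma 2 continues to apply, the remaining steps have total length at most $C\kappa n^{-25}$. By induction, all later iterates stay within $n^{-9}$ of the last of these auxiliary points. Hence $F$ contracts at every later step.

It remains to match the two initializations.

**Lemma 6.** *Take Type I with $\eta_t=\eta$ and $\beta_t=0$ for $t<T_1$, where $T\ge T_1$. On the event of Proposition 2, the spectral initialization satisfies $|W^0Q-\widetilde W_{T_1}|\le n^{-10}$ for some unitary $Q$.*

*Proof.* See Appendix C.1. ∎

**Proof of Theorem 1.** Use the sequence of Lemma 6, with $\beta_t=1$ for $t\ge T_1$ and $T=2T_1$. Gradient descent commutes with right multiplication by $Q$. Stability therefore gives $|W^tQ-\widetilde W_{T_1+t}|\le2n^{-10}$ for $t\le T_1$, and continuation gives contraction for all $t$. The initial error has rank at most $2r$ and spectral norm $O(L^{-3})$. Its Frobenius norm is thus at most $\sqrt r/\kappa\le|M^\star|$. This proves (2).

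For (3), normalize $\mathbb E\nu(G)=1$. Jensen's inequality gives $\nu(h)\le2\sqrt n|h|$, and Gaussian moment comparison gives $\|\nu(G)\|_{L^q}\le C\sqrt q$. Apply Lemma 4(a) to $\Delta_t$, using $\|D\Delta_t\|\le L^{-3}$ and the contraction inequality (15) below. With probability $1-R^Ce^{-q/2}$,
$$\nu(\Delta_t)\le C\sqrt q\,L^{-3}=CL^{-3/2}\qquad\text{for all }t\le T.$$
Every $W^tQ$ is within $n^{-9}$ of an auxiliary point, so (3) follows. The noisy bound (4) is proved in Appendix C.3. ∎

For random initialization, take Type II. Given $\rho_0\in(0,1)$, set
$$\rho_{t+1}=\rho_t\big(1+\eta\Lambda(1-\rho_t^2)\big),\qquad\beta_t=\rho_t^2,\qquad\eta_t=\eta\rho_t/\rho_{t+1}.\tag{13}$$
Since $\rho_t/\rho_{t+1}=1-\eta_t\Lambda(1-\beta_t)$, a sequence $W_t$ obeys $W_{t+1}=W_t-\eta_tP_t(W_t)$ exactly when $\rho_tW_t$ obeys gradient descent with step size $\eta$.

Let $\alpha=n^{-C_0}$. Choose $T_0=O(C_0\eta^{-1}\log n)$ so that $0\le1-\rho_t\le n^{-11}$ whenever $t\ge T_0$ and $\rho_0\ge\alpha n^{-12}$. Put $T=T_0+T_1$.

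**Lemma 7.** *With probability $1-O(n^{-10})$ there are $\rho_0\in[\alpha n^{-12},\alpha]$, a unit scalar $\omega$ and $t_1\le T_0$ such that the conclusions of Proposition 2 hold for (13), and the randomly initialized iterates satisfy*
$$|\omega W^{t_1}/\rho_{t_1}-\widetilde W_{t_1}|\le n^{-10}.$$

*Proof.* See Appendix C.2. ∎

**Proof of Theorem 2.** Lemma 7 and stability give $|\omega W^t-\widetilde W_t|\le3n^{-10}$ for $T_0\le t\le T$. By continuation, $F$ contracts from time $T_0$ onward. Finally, $F(W^{T_0})\le CL^{-6}$, and the error in the theorem is at most $2\sqrt F$. ∎

## 7 Discussions

For typical signals, implicit regularization follows from the spectrum of the design. Several questions remain open.

- *Sharper exponents.* The factor $(\kappa\log n)^{22}$ comes from crude summation over time and is surely wasteful.
- *Other signal distributions.* Step 3(d) uses Gaussian integration by parts and rotational symmetry. Our results do not contain those of [1] for a fixed incoherent signal under random sampling.
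- *Random initialization in higher rank.* Different singular directions then grow at different rates, so the scalar rescaling (13) no longer suffices.
- *Weak expansion.* The maximum principle in the bilinear case does not use the spectral gap. This suggests extensions to slowly mixing designs.

## Appendix A. Proofs for the local geometry

### A.1 Proofs of Lemma 1 and Proposition 1

A *flattening* of an array is the matrix obtained by dividing its indices into row and column indices. Let $Z_{\alpha\beta}$, $\alpha,\beta\le N$, be $N\times N$ matrices. Form four flattenings by attaching each of $\alpha,\beta$ to either the row or the column index, and let $\mu$ be their largest spectral norm.

For independent real or circular complex Gaussians of unit variance, the iterated noncommutative Khintchine inequality [22] states that
$$\mu\le\Big\|\sum_{\alpha,\beta}g_\alpha g'_\beta Z_{\alpha\beta}\Big\|_{L^q}\le Cq\mu.\tag{14}$$
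The upper bound holds for $q\ge\max\{2,\log N\}$. The lower bound holds for $q\ge2$, by two applications of Jensen's inequality.

In the bilinear case each $B_i$ has two blocks of the same form, so it suffices to treat $\mathcal E=\mathcal A^*\mathcal A-\mathrm{Id}$ on $n\times n$ matrices. In either case, we insert Gaussians into two slots of the form $\operatorname{tr}(v^*\mathcal E(xy^*)w)$. Its coefficient at $x_{ia}\bar y_{jb}w_{kc}\bar v_{ld}$ is $\mathsf E_{ijkl}1_{a=b}1_{c=d}$, where
$$\mathsf E_{ijkl}=\sum_s\overline{A_s(i,j)}A_s(l,k)-1_{i=l}1_{j=k}-\chi1_{i=j}1_{k=l}.$$
Each flattening is the tensor product of a flattening of $\mathsf E$ and one of $1_{a=b}1_{c=d}$. The Gaussian normalization contributes a factor $1/n$. It therefore suffices to bound all flattenings by $Cn\delta$.

- The split $xy\,|\,wv$ has norm $r\|\mathcal E\|\le2n\delta^2$. This uses (A2), or (A2′) together with $\mathcal E=n\Psi_0-\mathrm{Id}$.
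- The split $xv\,|\,yw$ has norm $\|n\Psi_0-\chi\mathrm{Id}\|\le n\delta+1$.
- The split $xw\,|\,yv$ has norm within 2 of $\|\sum_sA_s\otimes A_s^*\|\le n\delta$.
- The split $x\,|\,ywv$ has squared norm $r\sup_{|x|=1}\sum_j|\mathcal E(xe_j^*)|^2$, where now $x\in\mathbb F^n$.

For the last split, note that $\sum_j|\mathcal A(xe_j^*)|^2=n\,x^*\Psi(I)x\le2n$. In the bilinear case the squared norm is thus at most $r(4n\|\mathcal A\|^2+2n)\le8n^2\delta^2$.

In phase retrieval, $\Psi_0$ is the positive semidefinite operator $\Psi$ minus a rank-one projection. Its negative part $\Psi_-$ therefore has trace at most $\delta^2$, and $\Psi_0^2\preceq\delta^2(\Psi+2\Psi_-)$. Hence $\sum_j|\Psi_0(xe_j^*)|^2\le4\delta^2$, and the squared norm is at most $10n^2\delta^2$.

The other three single-slot splits follow by replacing $A_s$ with $A_s^*$ and by self-adjointness of $\mathcal E$. This proves Lemma 1.

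For Proposition 1, the column spaces of the blocks $G_1,G_2$ of $G$ determine $\mathsf T$ and are independent of their singular values. For $i=1,2$,
$$\|B_i(G,G)\|\le C\max_k\|G_k\|^2\,\|\mathcal P_{\mathsf T}(\mathcal A^*\mathcal A-\mathrm{Id})\mathcal P_{\mathsf T}\|,$$
so $\|B_i(G,G)\|_{L^2}\le C\varepsilon$. Since $\mathbb EB_1(G,G)=\bigoplus_a\Phi(I)$, condition (A1) holds with $C\varepsilon$.

The map $B_1$ is sesquilinear, so complex polarization gives $\|B_1(G,G')\|_{L^2}\le C\varepsilon$. Each block of $B_2(G,G)$ already involves the independent pair $G_1,G_2$. The lower bound in (14) now bounds the first and third splits above, through $B_1$, and the second, through $B_2$, by $Cn\varepsilon$. This gives (A2) and (A3) with $\delta=C\sqrt{\varepsilon+r/n}$. ∎

### A.2 Proof of Lemma 2

Put $\varrho=c/\kappa$. We have $\|\nabla f(W)\|\le C\varrho$, so the step stays in $\{\|W\|\le3\}$. On that set $\|\nabla^2F\|\le C$ and $|\nabla F|\le C\sqrt F$. By Taylor's theorem, it suffices to show
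$$|\nabla F|^2\ge cF/\kappa,\qquad|\nabla f-\nabla F|\le\tfrac12|\nabla F|.$$

*Bilinear case.* Let $Z=XY^*-M^\star$, and let $\Pi_X,\Pi_Y$ project onto the column spaces of $X,Y$. Both factors have least singular value at least $1/(2\sqrt\kappa)$, and $\|\Pi_X^\perp U\|\le1/2$. Since $Z\Pi_Y^\perp=UU^*Z\Pi_Y^\perp$, we get $|\Pi_X^\perp Z\Pi_Y^\perp|\le|Z|/2$. Therefore
$$|\nabla F|^2=|ZY|^2+|Z^*X|^2\ge\frac{|Z|^2-|\Pi_X^\perp Z\Pi_Y^\perp|^2}{4\kappa}\ge\frac{3|Z|^2}{16\kappa}.$$

The decomposition $Z=Z\Pi_Y+UU^*Z\Pi_Y^\perp$ has the form $h_1Y^*+U\Sigma^{1/2}h_2^*$, where $h=[h_1;h_2]$ obeys $|h|\le C\sqrt\kappa|Z|$. The top block of $\nabla f-\nabla F$ equals that of $B_1(W,W)h+B_2(S,W)h$. Its norm is at most $C\varrho\sqrt\kappa|Z|\le C\varrho\kappa|\nabla F|$. The bottom block is symmetric.

*Phase retrieval.* Choose a unit scalar $\omega$ minimizing $|h|$, where $h=W-\omega S$. Then $h^*\omega S$ is real and $|h|\le\varrho$. The residual $Z=hW^*+\omega Sh^*$ satisfies $|h|\le|Z|\le3|h|$. Hence $F\le C|h|^2$ and
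$$\langle\nabla F,h\rangle=\tfrac12\langle\mathcal IZ,Z+hh^*\rangle\ge\tfrac14|h|^2.$$
Finally, $\nabla f-\nabla F=B_1(W,W)h+\omega B_2(S,W)h$ has norm at most $2\varrho|h|$. ∎

### A.3 Proof of Lemma 3

For Type I, $\bar P_t$ is the gradient of
$$F+\tfrac{1-\beta_t}8|X^*X-Y^*Y|^2.$$
For Type II, it is the gradient of
$$\beta_tF+\tfrac{1-\beta_t}2\langle W,(\Lambda I-\mathcal I(SS^*))W\rangle.$$
Both functions are nonnegative and vanish at $S$, and their Hessians at $S$ have norm at most $C$. This gives $\bar P_t(S)=0$ and (a).

Direct substitution gives $H_th=h\Sigma$ when $\Pi h=0$. Self-adjointness then gives (b).

For $r=1$, (c) follows from (a). For Type I, it remains to treat the invariant subspace of matrices $[Ua;Vb]$. Put
$$h=a\Sigma^{1/2}+\Sigma^{1/2}b^*,\qquad k=\Sigma^{1/2}(a-b)+(a-b)^*\Sigma^{1/2}.$$
One application of $\mathrm{Id}-\eta_tH_t$ gives
$$a^+=a-\eta_t\big(h\Sigma^{1/2}+\tfrac{1-\beta_t}2\Sigma^{1/2}k\big),\qquad b^+=b-\eta_t\big(h^*\Sigma^{1/2}-\tfrac{1-\beta_t}2\Sigma^{1/2}k\big),$$
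and hence
$$h^+=h-\eta_t(h\Sigma+\Sigma h),\qquad k^+=k-\eta_t(1-\beta_t)(k\Sigma+\Sigma k).$$
The spectral norms of $h$ and $k$ contract by the factors $1-2\eta_t/\kappa$ and $1-2\eta_t(1-\beta_t)/\kappa$. Telescoping gives
$$\sum_t\eta_t\|h_t\|\le\kappa\|h_0\|,\qquad\sum_t\eta_t(1-\beta_t)\|k_t\|\le\kappa\|k_0\|.$$
These sums bound the total change of $a$ and $b$, which proves (c). ∎

## Appendix B. Proofs for the Gaussian comparison

### B.1 Proof of Lemma 4

(a) Put $g_\theta=g\sin\theta+g'\cos\theta$. For each $\theta$, the pair $(g_\theta,\dot g_\theta)$ has the law of $(g,g')$, and
$$\phi(g)-\mathbb E\phi=\mathbb E_{g'}\int_0^{\pi/2}D\phi(g_\theta)\dot g_\theta\,d\theta.$$
Split the integrand according to whether $g_\theta$ lies in the exceptional event. The seminorm of the regular part has $L^q$ norm at most $\pi a/2$. That of the exceptional part has mean at most $\pi R'Rp/2$. Apply Markov's inequality at the levels $e\pi a/2$ and $\pi a/2$, whose sum is less than $6a$.

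(b) For any linear map $J$ into $\mathbb W$ and any seminorm $\nu$,
$$\|\nu(Jg')\|_{L^q}\le\|J\|\,\|\nu(G)\|_{L^q}.\tag{15}$$
Indeed, $\|J\|G$ has the law of $Jg'$ plus an independent centered Gaussian, so Jensen's inequality applies.

Define the deterministic seminorms $\nu_1(h)=\|B(h,G)\|_{L^q}$ and $\nu_2(h)=\|B(G,h)\|_{L^q}$. Both are at most $R^C|h|$. By (15) and part (a), we have $\nu_1(x),\nu_2(w)\le18\varepsilon$ outside an event of probability $R^C(p+e^{-q})$.

When these bounds and $\|Dx\|,\|Dw\|\le3$ hold, (15) gives
$$\|B(Dx\,g',w)+B(x,Dw\,g')\|_{L^q(g')}\le3\nu_2(w)+3\nu_1(x)\le108\varepsilon.$$
Now apply part (a) to $\phi=B(x,w)$. ∎

### B.2 Proof of Lemma 5

Equivariant maps are odd, hence centered. The first two bounds are the Cauchy–Schwarz and Gaussian Poincaré inequalities.

The operator $\mathbb EDx$ commutes with right multiplication by diagonal unitaries. It is therefore $\mathbb F$-linear and acts on each column separately. Gaussian integration by parts shows that $x-(\mathbb EDx)G$ is uncorrelated with $G$. This identifies the blocks of $\mathbb EDx$ as $K_a(x,G)$.

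For single columns $h,x,w$, direct calculation gives
$$\mathcal E(hx^*)w=n\Phi(wx^*)h-\chi\,wx^*h.$$
Column sign changes give $\mathbb Ew_ax_b^*=0$ for $a\ne b$. The formula for $\mathbb EB_1$ follows.

In the bilinear case, every term of $B_2(x,w)$ and $B_3(x,w)$ contains one top block and one bottom block of the pair $x,w$. Its mean vanishes by the symmetry $I_\pm$. In phase retrieval, $B_2(ix,iw)=-B_2(x,w)$, and the formula for $B_3$ follows from $\mathcal E=n\Phi-\mathrm{Id}$.

By rotational invariance, $K_a(S,S)$ is a multiple of $I$ with norm at most 1. Since $\|\Phi(I)\|\le\delta$, we get $\|\mathbb EB_i(S,S)\|\le C\delta$.

The covariance of $G^\circ-G$ is scalar by invariance under left and right rotations of each block. Also $|\min(2s,1)-s|\le|s^2-1|$ for $s\ge0$. For one block $G_1$, this gives
$$v(G^\circ-G)^2\le\frac1r\mathbb E|G_1^*G_1-I|^2\le\frac{2r}n\le4\delta^2.\qquad∎$$

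## Appendix C. Proofs for initialization and noise

Throughout, $\hat S=\mathcal H(SS^*)$. On the event of Proposition 2,
$$\|\hat S-\mathcal I(SS^*)\|=\|B_3(S,S)\|\le CL^{-8}.\tag{16}$$

### C.1 Proof of Lemma 6

The top $r$ eigenvectors of $\hat S$ form $\Upsilon=[\hat U;\hat V]/\sqrt2$, with eigenvalues $\hat\Sigma$. By (16), its other eigenvalues lie in $[-2,CL^{-8}]$. For $t<T_1$,
$$\widetilde W_{t+1}=\widetilde W_t+\eta\big(\hat S\widetilde W_t-\tfrac12\widetilde W_t\widetilde W_t^*\widetilde W_t\big).$$
Write $\widetilde W_t=\Upsilon a_t+u_t$ with $\Upsilon^*u_t=0$. Since $\frac12\widetilde W_t^*\widetilde W_t=\Sigma+O(L^{-6})$, we have $|u_{t+1}|\le(1-\frac\eta{2\kappa})|u_t|$.

Put $Z_t=\frac12a_ta_t^*$ and
$$E_t=\hat\Sigma-Z_t=\Upsilon^*\big(\hat S-\tfrac12\widetilde W_t\widetilde W_t^*\big)\Upsilon.$$
The matrix in parentheses is $-\frac12I_\pm SS^*I_\pm+O(L^{-6})$. The columns of $I_\pm S$ lie in the negative eigenspace of $\mathcal I(SS^*)$, so the Davis–Kahan theorem gives $\|\Upsilon^*I_\pm S\|\le C\kappa L^{-8}$. Hence $\|E_t\|\le CL^{-6}$ and $Z_t\succeq\frac3{4\kappa}I$.

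Now $a_{t+1}=(I+\eta E_t)a_t+O(|u_t|^2)$, and so
$$E_{t+1}=E_t-\eta(E_tZ_t+Z_tE_t)-\eta^2E_tZ_tE_t+O(|u_t|^2).$$
It follows that $\|E_{t+1}\|\le(1-\eta/\kappa)\|E_t\|+C|u_t|^2$. At time $T_1$, both $|u_t|$ and $\|E_t\|$ are at most $n^{-50}$.

Take the polar decomposition $a_{T_1}=(2Z_{T_1})^{1/2}Q$. We have $W^0=\sqrt2\,\Upsilon\hat\Sigma^{1/2}$ and $\|Z_{T_1}^{1/2}-\hat\Sigma^{1/2}\|\le\|E_{T_1}\|^{1/2}$, which proves the claim. ∎

### C.2 Proof of Lemma 7

Work on $\Omega_0$ and (16), which do not involve $\rho_0$. The top eigenpair $(\hat\lambda,\hat u)$ of $\hat S$ satisfies $\hat\lambda=\Lambda+O(L^{-8})$ and $|\hat u^*S|^2\in[1/2,2]$. The other eigenvalues lie in $[-2,\hat\lambda-1/2]$.

Choose $\omega$ and $\rho_0>0$ so that $\hat u^*(\omega W^0-\rho_0S)=0$. Given $G$, the number $\rho_0$ is the modulus of a centered Gaussian with variance between $\alpha^2/(2n)$ and $2\alpha^2/n$. Thus $\rho_0\in[\alpha n^{-12},\alpha]$ and $|\zeta|\le2$ with probability $1-O(n^{-10})$.

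The conditional density of $\rho_0$ is at most four times a fixed probability density, namely the one for variance $2\alpha^2/n$. Integrating Proposition 2 against that density shows that its conclusions fail at the random $\rho_0$ with probability at most $4e^{-q/2}$.

Let $t_1$ be the first time that $\rho_t\ge n^{-30}$, and put $b=1+\eta\hat\lambda$. For $t\le t_1$, (13) shows that $\rho_t/(\rho_0b^t)\in[1/2,2]$. Both $\omega W^t$ and $\rho_t\widetilde W_t$ obey
$$w^+=(I+\eta\hat S)w-\eta\mathcal H(ww^*)w,\qquad|\mathcal H(ww^*)w|\le4n|w|^3.$$
By induction, both have norm at most $4\alpha b^t\le Cn^{12}\rho_t\le Cn^{-18}$ for $t\le t_1$. The accumulated effect of the cubic terms at time $t_1$ is therefore at most $CTn^{-23}\rho_{t_1}$.

The initial difference is orthogonal to $\hat u$ and has norm at most $4\alpha$. Its contribution at time $t_1$ is at most $4\alpha b^{t_1}(1-\eta/4)^{t_1}$. Since $t_1\ge(C_0-30)\log n/(2\eta)$, this is at most $Cn^{-21}\rho_{t_1}$. Dividing by $\rho_{t_1}$ proves the lemma. ∎

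### C.3 Proof of the noisy bound (4)

Only $\mathcal A^*\xi$ affects the iterates. Projecting onto the range of $\mathcal A$, we may write $\xi=\varsigma\sqrt n\,g$, where $g$ is a normalized Gaussian of dimension at most $n^2$. Let $\Xi$ be the Hermitian matrix with off-diagonal blocks $\pi(\mathcal A^*\xi)$ and its adjoint.

By (A1) and the Gaussian matrix series bound,
$$\mathbb P\{\|\mathcal A^*\xi\|>C\varsigma\sqrt{ns}\}\le e^{-s},\qquad s\ge\log n.$$
Include the event $\|\mathcal A^*\xi\|<L^{-8}$ in $\Omega_0$, and subtract $\Xi W$ from $P_t(W)$.

Now $\Delta_t$ is a Lipschitz function of $(G,g)$. It is equivariant if $I_\pm$ also changes the sign of $g$ and the column symmetries fix $g$. Lemmas 4 and 5 apply as before. Here $J_t$ is the full derivative, and $\Theta_t$ is the mean of the derivative in $G$.

The new term $\Xi\widetilde W_t$ has spectral norm $O(L^{-8})$. To bound its derivative, write $\widetilde W_t=[X;Y]$. Step 3(a) gives
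$$|\mathcal A(hY^*)|^2\le\big(\|Y\|^2+\|B_1(\widetilde W_t,\widetilde W_t)\|\big)|h|^2\le C|h|^2.$$
By duality $|\mathcal A^*(z)Y|\le C|z|$, and likewise for the other block. The derivative of the new term is thus $O(L^{-8}+\varsigma\sqrt n)=O(L^{-8})$.

Both contributions fit within the errors of Steps 3(b)–(d), so Proposition 2 still holds. Stability and Lemma 6 also hold, with $\hat S+\Xi$ in place of $\hat S$. Hence $W^tQ\in\mathrm{RIC}(CL^{-3})$ for $t\le T_1$.

A noisy step differs from a noiseless one by $\eta\Xi W^t$, and $\sqrt F$ is $C$-Lipschitz on $\|W\|\le3$. Lemma 2 gives
$$\sqrt{F(W^{t+1})}\le(1-c\eta/\kappa)\sqrt{F(W^t)}+C\eta\sqrt r\,\|\Xi\|.$$
Summing, and taking $s=10\log n$ above, proves (4). ∎

## Appendix D. Proof of Corollary 1

If $A_j=b_ja_j^*$, then $\sum_jA_j\otimes A_j^*$ is $\sum_j(b_j\otimes a_j)(b_j\otimes a_j)^*$ composed with the swap of tensor factors. Its norm and $\|\mathcal A\|^2$ are therefore both norms of Gram matrices whose entries have modulus $|b_j^*b_k||a_j^*a_k|$.

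**Matrix completion.** Both Gram matrices equal $(n/d)I$. The map $\Psi$ discards the off-diagonal entries and applies the normalized biadjacency matrix to the diagonal. So (A1) holds exactly and $\|\Psi_0\|=\lambda$. The design is $(r,\max\{\lambda,\sqrt{r/d}\})$-expanding.

**Two facts about chirps.** For fixed $l$, the vectors $a_{l,k}/\sqrt n$ form an orthonormal basis. For $l\ne l'$, the quadratic Gauss sum gives $|a_{l,k}^*a_{l',k'}|=\sqrt n$. Let $\mathcal D_l$ project onto the traceless matrices that are diagonal in basis $l$. The Gauss sum identity shows that the projections $\mathcal D_l$ have mutually orthogonal ranges.

**Blind deconvolution.** We have $\sum_jb_jb_j^*=I$, $|b_j|^2=1/d$, $\sum_ja_ja_j^*=mI$ and $|a_j|^2=n$. So (A1) holds exactly. The Dirichlet kernel bound $\sum_k|b_j^*b_k|\le4\log m$ [1, Appendix D.3.2] shows that both Gram matrices have norm at most $n/d+4\sqrt n\log m$.

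For traceless $Z$,
$$\sum_j|a_j^*Za_j|^2=n^2\sum_l|\mathcal D_lZ|^2\le n^2|Z|^2.$$
The Gram matrix of the $b_jb_j^*$ has nonnegative entries and row sums $1/d$. Since $\Psi(Z)=\frac1n\sum_j(a_j^*Za_j)b_jb_j^*$ and $\Psi_0(I)=0$, we get $\|\Psi_0\|\le d^{-1/2}$. The design is $(1,\delta)$-expanding with $\delta^2=1/d+4n^{-1/2}\log m$.

**Phase retrieval.** Here $\Psi(I)=I$ and $\Psi_0=\frac1d\sum_l\mathcal D_l$. Thus $\|\Psi_0\|=1/d$ and $\Psi_0^k=d^{1-k}\Psi_0$ for $k\ge1$. Since $\|\Psi_0\|_{\rm sp}\le2$, we get $\Gamma\le6$ for $d\ge3$.

Summing over $k$ shows that $\sum_jA_j\otimes A_j$ is block diagonal, with blocks indexed by the sum $u\in\mathbb Z_n$ of the two coordinates. Block $u$ is $\frac1d\sum_lv_lv_l^*$, where
$$v_l(s)=e^{2\pi il(s^2+(u-s)^2)/n}.$$
We have $|v_l|^2=n$, and $|v_l^*v_{l'}|=\sqrt n$ for $l\ne l'$. Hence $\|\frac1n\sum_jA_j\otimes A_j\|\le1/d+1/\sqrt n$. The frame is $(2/\sqrt d)$-expanding. ∎
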